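# ARROWHEADS SUFFICE: A SHORT PROOF OF IDENTIFIABILITY IN LOCATION-SCALE NOISE MODELS WITH HIDDEN VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that bow-free acyclic directed mixed graphs are identifiable in LSNM-UV, a location-scale noise model with hidden variables. The existing proof, like its additive-noise predecessors, characterizes directed edges, bidirected edges and non-edges by three separate equivalences. We replace them with one implication: an arrowhead present in a model that satisfies the residual assumptions is present in every model with the same observed distribution. A bow-free graph is determined by its arrowheads, so the theorem follows by symmetry, under the original hypotheses. The argument also shows that $p(p-1)$ fixed oracle queries recover a graph on $p$ variables, and it proves the LSNM-UV search correct without the second half of its coverage assumption.

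## 1 INTRODUCTION

Restrictions on structural equations can identify causal graphs that conditional independence leaves ambiguous. For fully observed systems, this is known for additive noise (Peters et al., 2014) and location-scale noise (Immer et al., 2023; Xia et al., 2026). With hidden variables, Wang and Drton (2023) recover bow-free acyclic directed mixed graphs (ADMGs) in generic linear non-Gaussian models, and Zou et al. (2026) exploit heteroscedasticity through auxiliary variables. The line of work closest to ours begins with Maeda and Shimizu (2021, Lemmas 1–3). For causal additive models, they give one residual-independence characterization each for hidden paths, non-edges and directed edges. Ashman et al. (2023) extend these three lemmas to identify bow-free ADMGs under additive noise, and Pham et al. (2026) extend them to subsets of the observed variables. The paper *Beyond Additivity* (Anonymous, 2026; henceforth BA) introduces LSNM-UV and proves that its bow-free ADMG is identifiable (BA, Theorem 3). That proof establishes an equivalence for effective noises, then the three pair equivalences, and then assembles them into an oracle.

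This paper proves BA's identifiability theorem without classifying pairs. (i) *Reduction.* We record only whether a pair has an arrowhead at a given endpoint, and prove one inequality between the arrowheads of two models (Proposition 1). (ii) *Identifiability.* Applying the inequality in both directions gives the theorem (Theorem 2). The complete proof is Appendix A.1, and it invokes no outside result. (iii) *Oracle search and consistency.* The same argument gives BA's search guarantee under a weaker hypothesis (Theorem 4), and graph consistency follows as in BA (Corollary 5).

Both steps in the proof of Proposition 1 have precedents. The first is the easy direction of BA's Lemma 2. The second is the argument of BA's Lemma 8, which, like its additive version in Pham et al. (2026), is used there to analyse a search procedure. Our exclusion sets already appear in one half of the directed-edge test of Maeda and Shimizu (2021), and describing mixed graphs by endpoint marks is standard (Zhang, 2008). To our knowledge, the new observation is that these two steps alone determine every arrowhead, which makes all four equivalences and the oracle unnecessary for identifiability.

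## 2 PRELIMINARIES

**Hidden paths and the target graph.** Let $G$ be a finite DAG on $V=X\cup U$, where $X=\{x_1,\dots,x_p\}$ is observed and $U$ is hidden. Number the vertices so that $v_i=x_i$ for $i\le p$. Write $K_i$ and $Q_i$ for the observed and hidden parents of $v_i$, and $\mathrm{An}(Q)$ for the set $Q$ together with all its ancestors.

**Definition 2.1** (Target ADMG; Maeda and Shimizu, 2021; BA). Let $i\ne j$. An *unobserved causal path* runs from $x_j$ to $x_i$ if $x_j\in\mathrm{An}(Q_i)$. An *unobserved backdoor path* joins $x_i$ and $x_j$ if $\mathrm{An}(Q_i)\cap\mathrm{An}(Q_j)\neq\varnothing$. The ADMG of $G$ is the pair $(A,B)$ of binary matrices with zero diagonals in which

- $A(i,j)=1$, drawn $x_j\to x_i$, means that $x_j\in K_i$;
- $B(i,j)=1$, drawn $x_j\leftrightarrow x_i$, means that the pair has an unobserved backdoor path or an unobserved causal path in either direction.

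The ADMG is *bow-free* if $A(i,j)B(i,j)=0$ for all $i,j$.

**Arrowheads.** The edges $x_j\to x_i$ and $x_j\leftrightarrow x_i$ both point into $x_i$, and our argument treats them alike.

**Definition 2.2** (Arrowhead matrix). $C(i,j)=\max\{A(i,j),B(i,j)\}$.

## 3 THE CAUSAL MODEL

An LSNM-UV model on $G$ is given by

$$v_i=f_i(K_i)+g_i(K_i)\,\eta_i,\qquad \eta_i=\tilde f_i(Q_i)+\tilde g_i(Q_i)\,\epsilon_i. \tag{1}$$

All functions are measurable, the scales $g_i,\tilde g_i$ are positive, and the noises $\epsilon_i$ are non-degenerate and jointly independent. The law of the observed vector is denoted $P_X$.

### 3.1 Residuals and the arrowhead inequality

Substituting the equations into one another shows that the effective noise $\eta_i$ of $x_i$ is a function of

$$N_i=\{\epsilon_k: v_k\in\{x_i\}\cup\mathrm{An}(Q_i)\}.$$

For $i\neq j$, the sets $\{x_i\}\cup\mathrm{An}(Q_i)$ and $\{x_j\}\cup\mathrm{An}(Q_j)$ meet exactly when $x_j\in\mathrm{An}(Q_i)$, or $x_i\in\mathrm{An}(Q_j)$, or the two ancestor sets meet. The definition of $B$ therefore reads

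$$B(i,j)=1\iff N_i\cap N_j\neq\varnothing. \tag{2}$$

For each exclusion set $S\subseteq X$ containing $x_i$, fix a class $\mathcal F_i(S)$ of real functions and a class $\mathcal G_i(S)$ of positive functions, all measurable in the variables $X\setminus S$. The *admissible residuals* are the following functions of the observed vector:

$$\mathcal H_i(S)=\{(x_i-f)/g:\ f\in\mathcal F_i(S),\ g\in\mathcal G_i(S)\}.$$

As in BA, every model under consideration has $f_i\in\mathcal F_i(S)$ and $g_i\in\mathcal G_i(S)$ whenever $S$ contains no parent of $x_i$. Hence

$$K_i\cap S=\varnothing\ \Longrightarrow\ \frac{x_i-f_i(K_i)}{g_i(K_i)}\in\mathcal H_i(S). \tag{3}$$

Say that a residual *retains* a noise if the two are not independent. The next two hypotheses are BA's Assumptions 2 and 3. Its remaining standing assumption, causal faithfulness, is not needed.

**Assumption 1** (Residual irreducibility). Each $h\in\mathcal H_i(S)$ retains every noise in $N_i$, and retains $\epsilon_j$ for every $x_j\in K_i\cap S$.

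**Assumption 2** (Residual faithfulness). Two admissible residuals that retain a common noise are dependent.

Primes will denote the objects of a second model on the same observed variables. Its hidden variables and noises may be entirely different.

**Proposition 1** (Arrowhead inequality). *Let $\mathcal M$ and $\mathcal M'$ be models with the same observed law. If $\mathcal M$ satisfies Assumptions 1 and 2, then $C\le C'$ entrywise.*

An arrowhead missing from $\mathcal M'$ supplies two independent residuals. They remain independent in $\mathcal M$, where that arrowhead would force them to share a noise. See Appendix A.1 for the proof.

**Remark 1** (Common classes). The residual classes are the same for the models being compared. BA uses this when it treats residual-independence answers as functions of $P_X$, and identifiability fails without it. For example, take $x_1=\epsilon_1$ and $x_2=(x_1+\epsilon_2)/\sqrt2$ with standard normal noises. Both assumptions hold for $\mathcal H_1(\cdot)=\{x_1\}$, $\mathcal H_2(\{x_2\})=\{\sqrt2x_2-x_1\}$ and $\mathcal H_2(X)=\{x_2\}$. Exchanging the labels in both the model and the classes reverses the edge and preserves $P_X$.

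### 3.2 Bow-free ADMG identifiability

**Theorem 2** (BA, Theorem 3). *If two models satisfy Assumptions 1 and 2, have bow-free ADMGs and have the same observed law, then their ADMGs are equal.*

Proposition 1 makes the two arrowhead matrices equal, and a bow-free graph is read from its arrowheads by

$$B(i,j)=C(i,j)\,C(j,i),\qquad A=C-B. \tag{4}$$

**Example.** For $x_1\to x_3\to x_4$ and $x_2\leftarrow u\to x_3$, with $u$ hidden, $C$ has ones at $(3,1)$, $(4,3)$, $(2,3)$ and $(3,2)$. The last two entries mirror each other and give $x_2\leftrightarrow x_3$. The first two give the directed edges.

Proposition 1 also says more than Theorem 2, because $\mathcal M'$ need not satisfy either assumption. The true bow-free ADMG has strictly fewer arrowheads than any other bow-free ADMG of a model generating $P_X$. This parallels the sparsest-representation principle for DAGs (Raskutti and Uhler, 2018).

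## 4 POPULATION ORACLE AND ORACLE SEARCH

From here on, fix a model satisfying Assumptions 1 and 2. For regression sets $R\subseteq X\setminus\{x_i\}$ and $T\subseteq X\setminus\{x_j\}$, BA's residual-independence oracle returns

$$O_{ij}(R,T)=\mathbf 1\{\text{some } h_i\in\mathcal H_i(X\setminus R) \text{ and } h_j\in\mathcal H_j(X\setminus T)\text{ are independent}\}.$$

**Lemma 3** (One query per arrowhead). *If $x_j\notin R$, then $O_{ij}(R,T)\le 1-C(i,j)$. Equality holds if, in addition, $R\supseteq K_i\setminus\{x_j\}$ and $T\supseteq K_j$.*

The largest sets, $R=X\setminus\{x_i,x_j\}$ and $T=X\setminus\{x_j\}$, always give equality. By (4), these $p(p-1)$ queries recover any bow-free ADMG.

BA's search instead has two stages. A Base stage labels each pair as a directed edge, a non-edge or *invisible*. The procedure CHECKVISIBLE, which goes back to Pham et al. (2026), then visits each pair $(x_i,x_j)$ labelled invisible. Its pool $Z\subseteq X\setminus\{x_i,x_j\}$ consists of the variables currently labelled as a parent or an invisible partner of either endpoint. For all $R,T\subseteq Z$, it evaluates

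$$e=O_{ij}(R,T),\qquad a_1=O_{ij}(R\cup\{x_j\},T),\qquad a_2=O_{ij}(R,T\cup\{x_i\}).$$

It reports a non-edge if $\max e=1$ or $\max a_1=\max a_2=1$. Otherwise it reports $x_j\to x_i$ if $\max a_1=1$, reports $x_i\to x_j$ if $\max a_2=1$, and keeps the label invisible if neither holds. Pairs still invisible at the end are returned as bidirected edges.

**Theorem 4** (Oracle soundness and completeness). *Suppose the ADMG is bow-free. Start from any labelling in which all pairs not labelled invisible are correct. Then applying CHECKVISIBLE to each remaining pair returns $(A,B)$.*

The hypothesis on the labelling is part (i) of BA's Assumption 4, so this contains BA's Theorem 4. Part (ii), which requires each pool to contain the other parents of both endpoints, turns out to be automatic. Both proofs are in Appendix A.2.

## 5 STATISTICAL CONSISTENCY

For completeness, we carry Theorem 4 over to samples. This step is BA's, and we claim no novelty for it.

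Let $Q^*$ be the finite set of queries issued by the deterministic two-stage search when the oracle answers them. A Base query may compare one residual with a vector of residuals. For $q\in Q^*$, let $D_q\ge0$ be a dependence measure of the population regression residuals that vanishes exactly when they are independent. BA uses the Hilbert–Schmidt independence criterion. The sample search answers 1 when an estimate $\widehat D_q$ is at most a threshold $\tau_n$.

**Corollary 5** (BA, Theorem 5 and Corollary 6). *Suppose that, on $Q^*$:*

1. *the population regression residuals are admissible for their query;*
2. *they are independent whenever the oracle answers 1;*
3. *$\max_q|\widehat D_q-D_q|=O_P(r_n)$ for a positive sequence $r_n\to0$;*
4. *$\tau_n\to0$ and $\tau_n/r_n\to\infty$.*

*Then, with probability tending to one, all queries in $Q^*$ are answered correctly. If the oracle-driven search meets the hypotheses of Theorem 4, the sample search therefore returns $(A,B)$ with probability tending to one.*

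The proof is in Appendix A.3.

## 6 DISCUSSION AND LIMITATIONS

Earlier proofs separate direct effects from hidden paths probabilistically, with a different residual pattern for each. Here the probabilistic argument never distinguishes them. They are separated afterwards by acyclicity, since only a bidirected edge can put arrowheads at both ends of a pair.

The hypotheses remain those of BA. They are strong, and we do not show that they hold generically. If bows are allowed, the proof still identifies $C$ and $B$, and $C-B$ then lists the directed edges that lie in no bow. Finally, the count of $p(p-1)$ queries is a population statement. Those queries allow descendants as regressors, so ordinary regression need not find an independent pair even when one exists.

## A TECHNICAL APPENDICES

### A.1 Identifiability

*Proof of Proposition 1.* Let $i\ne j$ and $C'(i,j)=0$. Then $x_j\notin K_i'$ and, by (2), $N_i'\cap N_j'=\varnothing$.

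**Step 1: an independent pair.** For $k=i,j$, put $h_k=(x_k-f_k'(K_k'))/g_k'(K_k')$. Since $x_j\notin K_i'$ and no vertex is its own parent, (3) gives

$$h_i\in\mathcal H_i(\{x_i,x_j\}),\qquad h_j\in\mathcal H_j(\{x_j\}).$$

In $\mathcal M'$ these residuals equal $\eta_i'$ and $\eta_j'$. They are functions of the disjoint noise sets $N_i'$ and $N_j'$, so they are independent. Their joint law depends only on $P_X$, so they are also independent in $\mathcal M$.

**Step 2: no arrowhead.** In $\mathcal M$, Assumption 1 says that $h_j$ retains all of $N_j$. By independence and Assumption 2, $h_i$ retains no member of $N_j$. But by Assumption 1, $h_i$ retains all of $N_i$, and it would retain $\epsilon_j\in N_j$ if $x_j\in K_i$. Hence $N_i\cap N_j=\varnothing$ and $x_j\notin K_i$. By (2), $C(i,j)=0$. □

*Proof of Theorem 2.* Proposition 1, applied in both directions, gives $C=C'$. It remains to check (4). If $B(i,j)=1$, then $C(i,j)=C(j,i)=1$. If $B(i,j)=0$, then $C(i,j)C(j,i)=A(i,j)A(j,i)=0$ by acyclicity. Bow-freeness gives $C=A+B$. Thus (4) holds in both models, and $(A,B)=(A',B')$. □

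### A.2 Oracle search

*Proof of Lemma 3.* Step 2 applies to any independent admissible pair for which the exclusion set of $h_i$ contains $x_j$. Hence $O_{ij}(R,T)=1$ implies $C(i,j)=0$, which is the inequality.

For equality, only the case $C(i,j)=0$ remains. Then $x_j\notin K_i$, so the inclusions give $K_i\subseteq R$ and $K_j\subseteq T$. The residuals $\eta_i$ and $\eta_j$ are admissible by (3) and are functions of disjoint noise sets by (2). So $O_{ij}(R,T)=1$. □

*Proof of Theorem 4.* Suppose that all pairs not labelled invisible are correct when $(x_i,x_j)$ is visited. A true parent of either endpoint, other than the opposite endpoint, is then labelled as its parent or as its invisible partner. It therefore lies in $Z$. Lemma 3, applied to $(i,j)$ and to $(j,i)$, gives

$$\max a_2=1-C(i,j),\qquad \max a_1=1-C(j,i),$$

with both maxima attained at $R=T=Z$. It also shows that $e=1$ is possible only when $C(i,j)=C(j,i)=0$.

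Reading an invisible label as a bidirected edge, the procedure thus puts an arrowhead at $x_i$ exactly when $C(i,j)=1$, and at $x_j$ exactly when $C(j,i)=1$. By (4), this is the true label. The supposition therefore holds at the next visit, and by induction every pair ends with its true label. □

### A.3 Consistency

*Proof of Corollary 5.* By conditions 1 and 2, $D_q=0$ exactly when the oracle answers 1. Since $Q^*$ is finite and $\tau_n\to0$, every nonzero $D_q$ exceeds $2\tau_n$ for large $n$. For such $n$, all answers on $Q^*$ are correct on the event $\max_q|\widehat D_q-D_q|\le\tau_n$. Conditions 3 and 4 make the probability of this event tend to one. On it, the sample search and the oracle-driven search make the same decisions and return the same graph, which Theorem 4 identifies as $(A,B)$. □
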